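# The Cost of Verifying No-Gap Second-Order Optimality Conditions for Discrete Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to verify the no-gap second-order conditions for a discrete optimal control problem with $n$ states, controls of any dimension, and one scalar mixed constraint per stage. We assume that the active gradients are linearly independent, that the derivative data are rational, and that each stage has at most one constraint active with zero multiplier or one second-order kink of a $C^{1,1}$ cost, but not both. Let $\gamma$ be the minimum of the second variation over unit critical directions, and let $\kappa$ be the associated condition number, which is proportional to $1/|\gamma|$. For fixed $n\ge2$ and $\gamma\ne0$, we decide local optimality in time $\kappa^{(n-1)/2}$, up to a factor polynomial in the input length and $\log\kappa$. Under the Strong Exponential Time Hypothesis, this exponent is optimal for every $n\ge2$. Quadratic growth is decidable in polynomial time for $n=1$ and is coNP-complete for $n\ge2$. If the normalized Karush–Kuhn–Tucker matrix is uniformly invertible, the dependence on $1/|\gamma|$ is quasi-polynomial regardless of $n$. This is optimal under the Exponential Time Hypothesis.

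**Mathematics Subject Classification.** 49K21, 90C20, 90C60, 68Q17.

**Keywords.** No-gap second-order condition, Discrete optimal control, Mixed constraint, $C^{1,1}$ function, Copositive matrix, Fine-grained complexity.

## 1. Introduction

Second-order conditions for discrete optimal control problems with mixed constraints have been developed in a series of papers. Toan and Thuy [22] proved necessary conditions, and Thuy et al. [20] proved no-gap conditions for $C^2$ data. Thuy and Toan [21] recently allowed one stage cost to be only $C^{1,1}$, by combining asymptotic second-order tangent cones with the symmetric second-order subdifferential. All these conditions are inequalities that must hold along every critical trajectory. This raises the question of how they can be checked.

For smooth data and a critical cone that is a subspace, the classical answer is a Riccati recursion; see Hilscher and Zeidan [14]. However, each constraint that is active with zero multiplier doubles the number of faces of the cone, and a jump in a second derivative has a similar effect. One then has to test copositivity, which Murty and Kabadi [18] proved coNP-complete in general. Cui et al. [7] discuss this obstacle for piecewise linear-quadratic programs.

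Some structure is known to help. Bomze [4] tested tridiagonal matrices in linear time. Bienstock and Muñoz [3] approximated polynomial problems of treewidth $\omega$ by linear programs of size roughly $\varepsilon^{-(\omega+1)}$; in our setting $\omega$ grows with the dimension of the controls. Gaubert et al. [13] estimated how many quadratic functions are needed to approximate a value function. Ebihara et al. [11] obtained semidefinite bounds for systems with nonnegative inputs. To our knowledge, the cost of the no-gap test has not been determined.

We determine it for the control problem of [21], under assumptions (A1)–(A3) below. Let $L$ be the input length, and let $\gamma$ and $\kappa$ be as in (2).

- For $n=1$, quadratic growth is decidable in polynomial time. For each $n\ge2$ it is coNP-complete.
- For $n\ge2$ and $\gamma\neq0$, local optimality is decidable in time $\kappa^{(n-1)/2}(L\log2\kappa)^{O(n)}$. Under the Strong Exponential Time Hypothesis (SETH), the exponent $(n-1)/2$ cannot be lowered for any $n\geq2$.
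- If the normalized Karush–Kuhn–Tucker (KKT) matrix is uniformly invertible and $\gamma\ne0$, time $L^{O(1)}2^{O(\log^2(2/|\gamma|))}$ suffices in all dimensions. Under the Exponential Time Hypothesis (ETH), the last $O$ cannot be replaced by $o$.

The main step is a forward sweep that stores one partial trajectory for each grid value of *costate minus state*. At each stage, all but one coordinate of this difference can be predicted without knowing the next control. The update therefore splits into one-dimensional problems, and its cost is nearly proportional to the size of the grid.

Indexing by such a difference goes back to Minty [17]. The mesh $\sqrt\varepsilon$ comes from the approximation of convex bodies by Dudley [10] and Bronshtein and Ivanov [5]; see [2] for fast algorithms on finite point sets. One-dimensional lower envelopes are used in a similar way for distance transforms [12].

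Section 2 reduces the optimality conditions to a structured copositivity problem. Section 3 contains the main results: Theorems 3.1–3.3 give the upper bounds, and Theorem 3.6 gives the lower bounds. Section 4 presents an example and an application.

## 2. Preliminaries and Auxiliary Results

### 2.1. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $t_\pm=\max\{\pm t,0\}$. Let $x_k\in\mathbb R^n$, let the controls $u_k$ have arbitrary dimensions, and put $z_k=(x_k,u_k)$ for $k<N$ and $z_N=x_N$. We consider the problem

$$\text{(P)}\qquad \min\ f(z)=\sum_{k=0}^Nh_k(z_k)\quad\text{s.t.}\quad x_0=c,\quad x_{k+1}=\varphi_k(z_k),\quad g_k(z_k)\le0\quad(0\le k<N),$$

where each $g_k$ is scalar. At a feasible point $\bar z$ we assume the following.

**(A1)** The maps $\varphi_k$ and $g_k$ are $C^2$. Each $h_k$ is $C^{1,1}$ and has an expansion

$$h_k(\bar z_k+z)=h_k(\bar z_k)+\nabla h_k(\bar z_k)z+\tfrac12\langle R_kz,z\rangle+\tfrac12\alpha_k\langle l_k,z\rangle_+^2+o(|z|^2)$$

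with $\alpha_k\ge0$. Stage $k$ has a *kink* if $\alpha_k>0$.

**(A2)** The gradients of the equality constraints and of the active inequality constraints are linearly independent, and $\bar z$ is a KKT point. An active inequality with zero multiplier is called *degenerate*.

**(A3)** No stage has both a kink and a degenerate constraint.

The sign of $\alpha_k$ is no restriction, since $-t_+^2=t_-^2-t^2$. Linear independence holds, for instance, if $\nabla_ug_k(\bar z_k)\ne0$ for each active constraint.

At a stage with a kink, append a scalar control $v\ge0$ and replace $\langle l_k,z\rangle_+^2$ by $(\langle l_k,z\rangle+v)^2$. Minimization over $v$ recovers the original term. The second-order part of the Lagrangian then becomes $\frac12\langle Hz,z\rangle$, where $H$ is symmetric and block diagonal with one block per stage. The critical cone becomes

$$C=\{z:\ J_0z=0,\ J_1z\ge0\}.\tag{1}$$

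The rows of $J_0$ express $x_0=0$, the linearized state equations, and the linearized constraints with positive multipliers. The matrix $J_1$ has at most one row per stage, and that row involves only the variables of its stage. The matrix $J=\binom{J_0}{J_1}$ has full row rank. Let $\sigma>0$ be its least singular value.

We call $(H,J)$ an *accessory problem with $n$ states*. Let $D$ be the number of rows of $J_1$. We assume $D\ge1$, since otherwise the test is linear algebra. Put

$$\gamma=\min\{\langle Hz,z\rangle:\ z\in C,\ |z|=1\},\qquad \kappa=\frac{\|H\|}{|\gamma|}\cdot\frac{\|J\|^2}{\sigma^2},\qquad \mathcal K=\begin{pmatrix}H&J^T\\J&0\end{pmatrix}.\tag{2}$$

The no-gap conditions take their usual form.

**Proposition 2.1.** *Assume (A1)–(A3). If $\bar z$ is a local minimizer of (P), then $\gamma\ge0$. The point $\bar z$ is a strict local minimizer of order two if and only if $\gamma>0$.*

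*Proof.* The Lagrangian satisfies $\mathcal L(\bar z+z)=f(\bar z)+\frac12\Omega(z)+o(|z|^2)$, where $\Omega$ is obtained from the form of $H$ by minimizing over the appended controls. Thus $\gamma\ge0$ means that $\Omega\ge0$ on critical directions, and $\gamma>0$ means that $\Omega>0$ on nonzero critical directions.

By (A2), every critical direction is tangent to a feasible arc on which the constraints with positive multipliers stay active. On this arc $f=\mathcal L$, which proves both necessity statements. Conversely, suppose that feasible points $z^i\to\bar z$, $z^i\ne\bar z$, satisfy $f(z^i)\le f(\bar z)+o(|z^i-\bar z|^2)$. Any cluster point of $(z^i-\bar z)/|z^i-\bar z|$ is critical. Since $\mathcal L\le f$ on the feasible set, $\Omega\le0$ at that point. □

From now on $H$ and $J$ are rational, and $L$ is the bit length of the input, with all matrices written out in full. Time means bit operations on a random access machine.

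The Subset Sum problem asks whether some of $\nu$ given positive integers add up to a target $T$. ETH states that 3-SAT with $p$ variables needs time $2^{cp}$ for some $c>0$. SETH states that, for every $c<1$, there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{cp})$. We use four known facts.

**(F1)** Under SETH, for every $\alpha>0$ there is a $\beta>0$ such that Subset Sum cannot be solved in time $O(T^{1-\alpha}2^{\beta\nu})$ [1].

**(F2)** Under ETH, Subset Sum with $T\le10^\nu$ cannot be solved in time $2^{o(\nu)}$. This combines the sparsification lemma [15] with the reduction in [6, Section 34.5].

**(F3)** The lower envelope of $S$ quadratic polynomials of one variable, each restricted to an interval, can be computed with $O(S\log^2(2S))$ algebraic operations of bounded degree on the data [19, Chapter 6].

**(F4)** Suppose that a quadratic function attains its minimum on a nonnegative orthant. At a minimizer of minimal support, its restriction to the support has zero gradient and nonsingular Hessian. Indeed, one could otherwise move along a kernel vector until a coordinate vanishes.

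### 2.2. Auxiliary Results

For a symmetric matrix $M$ of order $D$, put

$$\mu(M)=\min\{\langle Mv,v\rangle:\ v\ge0,\ |v|=1\}.$$

We use the same notation for quadratic forms. The *cut rank* of $M$ is the largest rank of the blocks $(M_{ij})_{i>k\ge j}$, $1\le k<D$. It is also known as the quasiseparable order. We identify $\mathbb R^k$ with the span of the first $k$ unit vectors $e_1,\dots,e_k$ of $\mathbb R^D$.

If $H$ is not positive definite on $\ker J$, then $\gamma\le0$. This case is recognized in polynomial time. In the remaining case the unconstrained variables can be eliminated.

**Lemma 2.2.** *Suppose that $\|H\|,\|J\|\le1$ and that $H$ is positive definite on $\ker J$. Let $-M$ be the principal submatrix of $\mathcal K^{-1}$ indexed by the rows of $J_1$. Then:*

*(a) $\mu(M)$ has the same sign as $\gamma$, and $|\mu(M)|\ge|\gamma|$;*

*(b) $M$ has cut rank at most $n$;*

*(c) if $\mu>0$ for all principal submatrices of $M$ of order at most two, then $|M_{ij}|\le\sigma^{-2}$ for all $i,j$.*

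*Proof.* The matrix $\mathcal K$ is invertible, and the Lagrange multiplier rule gives

$$\langle Mv,v\rangle=\min\{\langle Hz,z\rangle:\ J_0z=0,\ J_1z=v\}.$$

(a) Every admissible $z$ has $|z|\ge|v|$. Hence $\gamma\ge0$ implies $\mu(M)\ge\gamma$. If $\gamma\le0$, let $z$ attain the minimum in (2) and put $v=J_1z$. Then $0<|v|\le1$ and $\langle Mv,v\rangle\le\gamma\le\gamma|v|^2$, so $\mu(M)\le\gamma$.

(b) Assign to stage $k$ its variables, its constraint rows, and the rows of the equation for $x_{k+1}$. Assign the initial condition to stage $0$. Then $\mathcal K$ is block tridiagonal, and the block linking the stages up to $k$ with the later stages has rank at most $n$.

Let $S$ be the coordinate subspace of the stages up to $k$. The rank just mentioned equals $\dim(S+\mathcal KS)-\dim S$. Since $\dim(S+\mathcal K^{-1}S)=\dim(\mathcal KS+S)$, the corresponding block of $\mathcal K^{-1}$ has the same rank. Each block in the definition of the cut rank of $-M$ is a submatrix of such a block.

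(c) The solution of least norm of $J_0z=0$, $J_1z=v$ shows that $M\preceq\sigma^{-2}I$. Thus $0<M_{ii}\le\sigma^{-2}$, and for $i\ne j$ we have $2M_{ij}\le M_{ii}+M_{jj}+2M_{ij}\le2\sigma^{-2}$. The hypothesis also gives $M_{ij}>-\sqrt{M_{ii}M_{jj}}$. □

Consider quadratic forms on $\mathbb R^D$ written as

$$Q(v)=\sum_{k=1}^D\big(d_kv_k^2+2v_k\langle b_k,p_{k-1}(v)\rangle\big),\qquad p_0=0,\quad p_k=A_kp_{k-1}+v_kc_k\in\mathbb R^n.\tag{3}$$

We call (3) a *normal form of order $n$* if, for all $k$ and all $p\in\mathbb R^n$,

$$\tfrac14|p|^2\le|A_kp|^2+\langle b_k,p\rangle^2\le|p|^2,\qquad |c_k|\le1.\tag{4}$$

The next lemma is a version of the output normal realization of systems theory [9].

**Lemma 2.3.** *Let $M$ be a rational symmetric matrix with $\|M\|\le1$ and cut rank at most $n$, and let $0<\theta<1$. A rational normal form of order $n$ whose matrix is within $\theta$ of $M$ can be computed in time polynomial in $n$, $\log(2/\theta)$ and the bit length of $M$.*

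*Proof.* Let $E_k\subset\mathbb R^{D-k}$ be the column space of $(M_{ij})_{i>k\ge j}$, with $E_0$ and $E_D$ trivial. Choose linear isometries $\iota_k:E_k\to\mathbb R^n$.

Write $\pi\in E_{k-1}$ as $(\pi_1,\pi')$, where $\pi_1$ is its first coordinate. Then $\pi'\in E_k$, and the map $\iota_{k-1}\pi\mapsto(\iota_k\pi',\pi_1)$ is an isometry. Extend it to an isometry $p\mapsto(A_kp,\langle b_k,p\rangle)$ from $\mathbb R^n$ into $\mathbb R^{n+1}$. Put $c_k=\iota_k(M_{ik})_{i>k}$ and $d_k=M_{kk}$. By induction,

$$p_k(v)=\iota_k\Big(\sum_{j\le k}M_{ij}v_j\Big)_{i>k}.$$

So (3) represents $M$, and (4) holds.

The maps $\iota_k$ come from rational Gram–Schmidt orthogonalization followed by normalization. The extension is obtained by repeatedly orthogonalizing a coordinate vector nearly farthest from the current span. Both can be computed to any prescribed number of digits in polynomial time.

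Finally, shrink $(A_k,b_k)$ and $c_k$ slightly and round them, so that (4) is preserved and each changes by at most $\theta/D^2$. For $j>k$, the $(j,k)$ entry of the form is $\langle b_j,A_{j-1}\cdots A_{k+1}c_k\rangle$. This is a product of at most $D$ contractions, so it changes by at most $\theta/D$. The matrix therefore changes by at most $\theta$ in norm. □

Our algorithm will follow a negative direction whose initial segments are all optimal. A small diagonal shift produces such a direction.

**Lemma 2.4.** *Let $Q$ be a quadratic form on $\mathbb R^D$ of norm at most $1$, and let $0<\varepsilon<1$. Let $G$ be the least positive integer with $2^G>8(DG/\varepsilon)^2$. Put*

$$\eta=\frac{\varepsilon}{DG},\qquad Q_i=Q+i\eta|\cdot|^2\quad(0\le i\le DG).$$

*If $\mu(Q)\le-\varepsilon$, there are indices $i$ and $m$ and a unit vector $v^*\in\mathbb R^m_+$ such that, for all $w\in\mathbb R_+^{m-1}$,*

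$$Q_i(v^*)\le-\eta,\qquad Q_i(w+v_m^*e_m)\ge Q_i(v^*),\qquad Q_i(w)\ge\eta|w|^2.\tag{5}$$

*Proof.* Every $Q_i$ has $\mu(Q_i)\le0$. Let $m(i)$ be the least $m$ for which $Q_i$ fails to be positive on $\mathbb R^m_+\setminus\{0\}$. This sequence is nondecreasing, so it has a constant value $m$ on some range $i_0\le i\le i_0+G$.

On this range, $Q_i$ attains its minimum over $e_m+\mathbb R_+^{m-1}$ at some point $v^i$, and $\psi(i):=-Q_i(v^i)\ge0$. Evaluating $Q_{i-1}$ at $v^i$ gives

$$\psi(i-1)\ge\psi(i)+\eta|v^i|^2\qquad(i_0<i\le i_0+G).\tag{6}$$

In particular, $\psi(i_0+G-1)\ge\eta$.

For $i>i_0$ the third inequality in (5) holds. Hence $Q_i(w+e_m)\ge\eta|w|^2-2|w|-1$, and so $\psi(i_0+1)\le2/\eta$. Since $2/\eta^2<2^{G-2}$, some $i$ with $i_0+2\le i\le i_0+G-1$ satisfies $\psi(i-1)\le2\psi(i)$. By (6), $\psi(i)\ge\eta|v^i|^2$. Take $v^*=v^i/|v^i|$. □

The last lemma localizes the problem in time.

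**Lemma 2.5.** *Let $\Gamma=\max_i\sum_j|i-j||M_{ij}|$. Let $M_I$ range over the principal submatrices of $M$ on intervals of at most $W$ consecutive indices. Then*

$$\mu(M)\le\min_I\mu(M_I)\le\mu(M)+\Gamma/W.$$

*Proof.* The first inequality is clear. Let $v$ attain $\mu(M)$, extend it by zero to $\mathbb Z$, and let $v_I$ be its restriction to $I$. Summing over all intervals of length $W$, we get $\sum_I|v_I|^2=W$ and

$$\sum_I\langle Mv_I,v_I\rangle=\sum_{i,j}(W-|i-j|)_+M_{ij}v_iv_j\le W\mu(M)+\Gamma.$$

The second inequality follows. □

## 3. Verification of the Optimality Conditions

### 3.1. Upper Bounds

We first treat the matrix problem.

**Theorem 3.1.** *Let $n\ge2$ and $0<\varepsilon<1$. Let $M$ be a rational symmetric matrix of order $D$ and bit length $L$, with $\|M\|\le1$ and cut rank at most $n$. Then $\mu(M)$ can be computed within $\varepsilon$ in time*

$$\varepsilon^{-(n-1)/2}\big(nD\log(2/\varepsilon)\big)^{O(n)}L^{O(1)},$$

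*where the implied constants are absolute.*

*Proof.* We may take $\varepsilon$ to be a power of two. Apply Lemma 2.3 to $M/4$ and use bisection over diagonal shifts, which change only the numbers $d_k$. It then suffices to give a test that, for a rational normal form $Q$ of norm at most $1$, correctly reports either $\mu(Q)\le0$ or $\mu(Q)>-\varepsilon$.

Let $G$, $\eta$ and $Q_i$ be as in Lemma 2.4, and note that $G=O(\log(2D/\varepsilon))$. We run one sweep for each $Q_i$. A sweep *succeeds* if it detects a nonzero $v\ge0$ with $Q_i(v)\le0$, which proves $\mu(Q)\le0$. We shall show that some sweep succeeds whenever $\mu(Q)\le-\varepsilon$. In the description of a sweep we write $Q$ for $Q_i$.

*Step 1: the grids.* For $1\le k\le D$, let $X_k\subset\mathbb R^n$ be a rational linear hyperplane orthogonal to $b_k+A_k^Tc_k$. For $a\in X_k$,

$$|\langle b_k,a\rangle|=|\langle c_k,A_ka\rangle|\le|A_ka|,$$

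so $|a|\le3|A_ka|$ by (4). Hence $Y_k=A_kX_k$ is a hyperplane. Define a linear map $T_k:\mathbb R^n\to Y_k$ by

$$\langle T_k\zeta,A_ka\rangle=\langle\zeta,a\rangle\qquad(a\in X_k).$$

Then $\|T_k\|\le3$. Let $\Pi_k$ be the orthogonal projection onto $Y_k$. Let $Y_0$ be a coordinate hyperplane.

Choose a power of two $\tau$ with $\sqrt\eta/(8D)\le\tau\le\sqrt\eta/(4D)$, and put $R=\lceil8nD/\tau\rceil$. For each $k$, choose a rational orthogonal basis $o_1,\dots,o_n$ with lengths in $[\tau/(2n),\tau/n]$ and with $o_1,\dots,o_{n-1}\in Y_k$.

A *key of level $k$* is a point $\sum_lj_lo_l$ with integers $|j_l|\le R$ such that $\max_{l<n}|j_l|\in\{0,1,2,4,\dots\}$. Its *label* is its projection onto $Y_k$. There are at most $2^{O(n)}R^{n-1}\log R$ keys of each level. They have the following covering property:

$$|\xi|\le2D\ \Longrightarrow\ |\xi'-\lambda\xi|\le\tau\ \text{ for some key }\xi'\text{ and some }\lambda\in[1,2].\tag{7}$$

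To see this, consider the first $n-1$ coordinates of $\xi$ in the chosen basis. If their largest absolute value is at least $1$, choose $\lambda$ to make it a power of two. Otherwise take $\lambda=1$. Then round all coordinates to the nearest integers.

*Step 2: the sweep.* For $w\in\mathbb R^k_+$ and $\xi\in\mathbb R^n$, put

$$F_k(w,\xi)=Q(w)+|p_k(w)|^2+2\langle\xi,p_k(w)\rangle.$$

The sweep stores a vector $w_k(\xi)\in\mathbb R^k_+$ for each key $\xi$ of level $k$, starting from $w_0(\xi)=0$. For $k=1,\dots,D$ it performs three operations.

1. If, for some stored $w$ of level $k-1$, the form $Q$ fails to be positive on $\operatorname{cone}\{w,e_k\}\setminus\{0\}$, stop with success.

2. Give each label of level $k$ a list, initially containing $0$. For each key $\xi$ of level $k-1$, with $w=w_{k-1}(\xi)$, compute
$$\zeta=T_k\big(\xi+(I-A_k^TA_k)p_{k-1}(w)\big).\tag{8}$$
Add $w$ to the list of every label within distance $18D\tau$ of the ray $\mathbb R_+\zeta$.

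3. For each key $\xi'$ of level $k$, minimize $F_k(tw+se_k,\xi')$ over $t,s\ge0$ and over all $w$ in the list of its label. Let $w'=tw+se_k$ be a minimizer. If $|w'|>6/\eta$, store $0$. Otherwise store $w'$, with its coordinates rounded down to $c\log(nD/\eta)$ binary places, where $c$ is a large absolute constant.

The minimum in the third operation is attained, because the first operation did not stop the sweep.

*Step 3: the running time.* Work in the coordinates $j$ on $Y_k$. If $\zeta\neq0$, a label with $\|j\|_\infty=2^a$ that is selected in the second operation lies within $72nD$ of $2^a\zeta/\|\zeta\|_\infty$ in the maximum norm. If $\zeta=0$, it lies within $36nD$ of the origin. Each stored vector therefore enters at most $(nD)^{O(n)}\log R$ lists, and these can be enumerated directly.

Now fix a label. Its keys depend on the single parameter $j_n$, and $F_k$ is affine in this parameter. By (F4), each $w$ in the list gives at most four candidates $(t,s)$, one for each support. Each candidate is affine in $j_n$, is feasible on an interval, and has a value that is quadratic in $j_n$. By (F3), the third operation can be done for all keys with this label in time nearly linear in $R$ plus the length of the list.

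The rounding keeps all numbers of bit length polynomial in $n$, $L$ and $\log(2/\varepsilon)$. Since $R=O(nD^{5/2}\sqrt{G/\varepsilon})$, the $DG+1$ sweeps together take the stated time.

*Step 4: correctness.* Consider the sweep for which (5) holds. Let $w_k^*$ consist of the first $k$ coordinates of $v^*$, and put $y_k=v^*-w_k^*$. Define

$$p_k^*=p_k(v^*),\qquad q_D=0,\qquad q_{k-1}=A_k^Tq_k+v_k^*b_k,\qquad \xi_k=q_k-p_k^*.$$

By (4), $|q_{k-1}|^2\le|q_k|^2+(v_k^*)^2$ and $|p_k^*|\le D$. Thus $|\xi_k|\le2D$. The two recursions give

$$A_k^T\xi_k=\xi_{k-1}+(I-A_k^TA_k)p_{k-1}^*-v_k^*(b_k+A_k^Tc_k).$$

The last term is orthogonal to $X_k$. Therefore

$$\Pi_k\xi_k=T_k\big(\xi_{k-1}+(I-A_k^TA_k)p^*_{k-1}\big).\tag{9}$$

For $w\in\mathbb R^k_+$, formula (3) gives $Q(w+y_k)=Q(w)+2\langle q_k,p_k(w)\rangle+Q(y_k)$. Consequently,

$$\Delta_k(w):=F_k(w,\xi_k)-F_k(w_k^*,\xi_k)=Q(w+y_k)-Q(v^*)+|p_k(w)-p_k^*|^2.\tag{10}$$

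The second inequality in (5) implies

$$|p_k(w)-p_k^*|^2\le\Delta_k(w)\qquad(w\in\mathbb R^k_+,\ k<m).\tag{11}$$

Since $\|A_k\|\le1$, formula (10) also implies

$$\Delta_k(w+v_k^*e_k)\le\Delta_{k-1}(w)\qquad(w\in\mathbb R^{k-1}_+).\tag{12}$$

We claim that, for each $k<m$, either the sweep has already succeeded, or there are a key $\xi$ of level $k$ and a number $\lambda\in[1,2]$ with

$$|\xi-\lambda\xi_k|\le\tau,\qquad \Delta_k\big(w_k(\xi)/\lambda\big)\le(3k\tau)^2.\tag{13}$$

For $k=0$ this follows from (7). Let $1\le k<m$, and suppose that (13) holds at level $k-1$ with $\xi$, $\lambda$ and $w=w_{k-1}(\xi)$. Put $\beta=3(k-1)\tau$. By (8), (9) and (11),

$$|\zeta/\lambda-\Pi_k\xi_k|\le3(\tau+\beta).$$

Use (7) to choose a key $\xi'$ of level $k$ and $\lambda'\in[1,2]$ with $|\xi'-\lambda'\xi_k|\le\tau$. The distance from its label to $\mathbb R_+\zeta$ is at most $\tau+6(\tau+\beta)\le18D\tau$. So $w$ belongs to the list of that label.

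Let $w'$ be the minimizer found for $\xi'$. Put $\tilde w=w'/\lambda'$ and $\hat w=w/\lambda+v_k^*e_k$. The vector $\lambda'\hat w$ takes part in the minimization, so by homogeneity

$$F_k(\tilde w,\xi'/\lambda')\le F_k(\hat w,\xi'/\lambda').$$

By (12), $\Delta_k(\hat w)\le\beta^2$. Replacing $\xi'/\lambda'$ by $\xi_k$ and using (11), we obtain

$$\Delta_k(\tilde w)\le\Delta_k(\hat w)+2\tau|p_k(\tilde w)-p_k(\hat w)|\le\beta^2+2\tau\beta+2\tau\sqrt{\Delta_k(\tilde w)}.$$

Thus $\sqrt{\Delta_k(\tilde w)}\le\beta+2\tau<\sqrt\eta$.

By (5) and (10),

$$\eta|\tilde w|^2-2|\tilde w|-1\le Q(\tilde w+y_k)<0.$$

Hence $|w'|\le6/\eta$, and $w'$ is not discarded. The coefficients of the quadratic polynomial $\Delta_k$ are bounded by a polynomial in $D$. For large $c$, rounding therefore changes its value by at most $\tau^2$. This proves (13) at level $k$.

Finally, take $w$ and $\lambda$ from (13) at level $m-1$. Then

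$$Q(w/\lambda+v_m^*e_m)\le Q(v^*)+9D^2\tau^2\le-\eta+\tfrac9{16}\eta<0.$$

The sweep therefore succeeds at step $m$ at the latest. □

We now return to the control problem. By Proposition 2.1, when $\gamma\ne0$ its sign decides whether $\bar z$ is a local minimizer.

**Theorem 3.2.** *Consider rational accessory problems with $n$ states.*

*(a) If $n=1$, one can decide in polynomial time whether $\gamma>0$.*

*(b) If $n\ge2$ and $\gamma\ne0$, the sign of $\gamma$ can be found in time*

$$\kappa^{(n-1)/2}(L\log2\kappa)^{O(n)}.$$

*The algorithm does not need to know $\kappa$.*

*Proof.* We may assume that $H$ is positive definite on $\ker J$, and we compute the matrix $M$ of Lemma 2.2. Rescaling $H$ or $J$ leaves $\kappa$ unchanged and multiplies $M$ by a positive number. So for the analysis we may assume $\|H\|=\|J\|=1$.

(a) In the proof of Lemma 2.3, use a nonzero column as the basis of each nontrivial $E_k$, without normalizing it. This gives an exact rational representation (3) of $M$ with $n=1$.

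As long as $Q$ is positive on $\mathbb R^k_+\setminus\{0\}$, put

$$V_k(x)=\min\{Q(w)+2xp_k(w):\ w\in\mathbb R^k_+\},\qquad V_0=0.$$

This function is positively homogeneous of degree two, so it is determined by $V_k(\pm1)$. Positivity passes from $\mathbb R_+^{k-1}$ to $\mathbb R^k_+$ exactly when $d_k+V_{k-1}(b_k)>0$. In that case,

$$V_k(x)=\min_{s\ge0}\big\{d_ks^2+2c_kxs+V_{k-1}(A_kx+b_ks)\big\}.$$

For $x=\pm1$, the function being minimized has at most two quadratic pieces. Each step therefore takes a bounded number of rational operations. By (F4), the numbers $V_k(\pm1)$ are obtained from nonsingular principal subsystems of $M$, so they have polynomial bit length.

(b) If $\mu\le0$ for a principal submatrix of order at most two, then $\gamma<0$. Otherwise, divide $M$ by $D\max|M_{ij}|$. By Lemma 2.2, the resulting matrix has norm at most $1$, cut rank at most $n$, and $|\mu|\ge1/(D\kappa)$.

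Apply Theorem 3.1 with $\varepsilon=\frac12,\frac14,\dots$ until the computed value exceeds $\varepsilon$ in absolute value. Its sign is then the sign of $\gamma$. This happens at the latest when $\varepsilon<1/(2D\kappa)$. □

Suppose next that the subproblem in which all active constraints are equalities is uniformly well conditioned. Then the dimension in the exponent can be replaced by a logarithm. This depends on having only one inequality per stage.

**Theorem 3.3.** *Fix $\chi\ge1$. For rational accessory problems with $\|H\|,\|J\|\le1$, $\|\mathcal K^{-1}\|\le\chi$ and $\gamma\ne0$, the sign of $\gamma$ can be found in time*

$$L^{O(1)}\,(2/|\gamma|)^{O(\min\{n,\ \log(2/|\gamma|)\})}.$$

*The implied constants depend only on $\chi$.*

*Proof.* Again we may assume that Lemma 2.2 applies. We use the standard decay argument for inverses of band matrices [8]. Since $\|\mathcal K\|\le2$,

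$$\mathcal K^{-1}=\tfrac14\mathcal K\sum_{l\ge0}\big(I-\tfrac14\mathcal K^2\big)^l,\qquad \big\|I-\tfrac14\mathcal K^2\big\|\le1-\frac1{4\chi^2}.$$

The $l$-th term links only stages at distance at most $2l+1$. Rows $i$ and $j$ of $J_1$ belong to stages at distance at least $|i-j|$. Hence $|M_{ij}|\le c\varrho^{|i-j|}$, where $c$ and $\varrho<1$ depend only on $\chi$.

Given $\varepsilon\le\frac12$, choose $r=O(\log(1/\varepsilon))$ so that deleting the entries with $|i-j|>r$ changes $M$ by at most $\varepsilon$ in norm. Delete them if $r<n$. In either case, the resulting matrix has cut rank at most $\min\{n,r\}$, and its constant $\Gamma$ in Lemma 2.5 is bounded in terms of $\chi$.

Choose an integer $W=O(1/\varepsilon)$ with $\Gamma/W\le\varepsilon$. After division by $\chi+1$, apply Theorem 3.1 to each interval submatrix of order at most $W$. By Lemma 2.5, this computes $\mu(M)$ within $3\varepsilon$ in time $L^{O(1)}\varepsilon^{-O(\min\{n,r\})}$. Halve $\varepsilon$ until the computed value exceeds $3\varepsilon$ in absolute value. Since $|\mu(M)|\ge|\gamma|$, this happens at the latest when $\varepsilon<|\gamma|/6$. □

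*Remark 3.4.* Assumption (A3) is needed only for the exact exponent. Suppose that $J_1$ has at most $l$ rows per stage. Moving one index across a cut increases the rank by at most one, so $M$ has cut rank at most $n+\lfloor l/2\rfloor$. Theorem 3.2(b) then holds with this number in place of $n$.

Compared with [21], every stage cost may be nonsmooth here. On the other hand, (A2) is stronger than the regularity condition of [21], and (A1) excludes oscillating second derivatives such as the one in [21, Example 4.1]. Our upper bounds do not cover those situations.

### 3.2. Lower Bounds

The lower bounds hold already for quadratic costs, linear dynamics, and a scalar control with the constraint $u_k\ge0$. Every accessory problem of this kind arises from (P) with $f(z)=\frac12\langle Hz,z\rangle$ and $\bar z=0$.

To match the exponent $(n-1)/2$, all states except one must carry information. The next lemma therefore makes binary choices without any auxiliary state.

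**Lemma 3.5.** *Let $a_1,\dots,a_\nu\in\{0,\dots,B-1\}^r$ and $t\in\{0,\dots,\nu B-1\}^r$. In polynomial time one can construct an accessory problem with $r+1$ states, scalar controls $u_k\ge0$ and dynamics $x_{k+1}=x_k+u_kb_k$, together with a number $\gamma_0\ge B^{-2}(2\nu r)^{-O(1)}$, such that:*

*(a) $\|H\|$, $\|J\|$ and $\sigma^{-1}$ are at most $(2\nu r)^{O(1)}$;*

*(b) if $t$ is not a subset sum of the vectors $a_j$, then $\gamma\ge\gamma_0$;*

*(c) if $t$ is such a sum, then $\langle Hz,z\rangle\le-\gamma_0|z|^2$ for some nonzero $z\in C$ whose coordinates are all nonnegative.*

*Proof.* Multiply all $a_j$ and $t$ by $\delta=1/(8\nu B)$. Every subset sum now has coordinates in $[0,\frac18]$. For $u,u'\ge0$ and $\theta\in\mathbb R$,

$$(u-\theta)^2+u'^2+2u'\theta=(u-\theta_+)^2+(u'-\theta_-)^2+2u\theta_-+2u'\theta_+.\tag{14}$$

All terms on the right are nonnegative, and they vanish for $u=\theta_+$, $u'=\theta_-$. The left side contains no product $uu'$, so $u$ and $u'$ can be the controls of different stages.

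A *block* $(b,\ell)$ consists of two stages with total cost (14). One has control $u$ and moves the state by $ub$. The other has control $u'$ and leaves the state fixed. In a *forward* block, the stage with $u'$ comes first, and $\theta$ is the value of the linear form $\ell$ before the move. In a *backward* block, the stage with $u'$ comes second, and $\theta$ is the value of $\ell$ after the move.

Write the state as $(s,y)\in\mathbb R\times\mathbb R^r$, and put $\varepsilon=\delta^2/(18\nu)$. Stage $0$ sets $s=u_0$ and has cost $-\varepsilon u_0^2$. All later moves affect only $y$. Let $\bar a_j$ be $a_j$ with its first coordinate replaced by zero. For each $j=1,\dots,\nu$, use the following four blocks.

| Block | Type | $b$ | $\ell(s,y)$ |
|---|---|---|---|
| 1 | backward | $e_1$ | $2(y^1-s)$ |
| 2 | forward | $2\bar a_j$ | $y^1-s$ |
| 3 | forward | $-2\bar a_j$ | $y^1-\frac32s$ |
| 4 | forward | $-e_1$ | $2y^1-(2+a_j^1)s$ |

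The terminal cost is $|y-st|^2$. Thus the total cost is $P-\varepsilon s^2$, where $P\ge0$ is the sum of the block costs and the terminal cost. All coefficients are bounded, $J$ is square, and its inverse is given by partial summation. This proves (a).

Call $\omega=u-\theta_+$ the error of a block, and let $E$ be the sum of the absolute values of all errors. By (14), $E\le2\sqrt{\nu P}$. We claim that if $E\le s/4$, then the final state satisfies

$$\Big\|y_N-s\sum_{j\in S}a_j\Big\|_\infty\le E\tag{15}$$

for some set $S$.

We argue by induction on $j$, with $E$ replaced by the errors made so far. Let $y$ be the state before the four blocks of item $j$, let $\omega_1,\dots,\omega_4$ be their errors, and let $\tilde y$ be the first coordinate after block 1. Blocks 2 and 3 do not change this coordinate.

If $\tilde y\le s$, then $\theta\le0$ in all four blocks. So $y$ changes by at most $\sum|\omega_i|$ in the maximum norm.

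If $\tilde y>s$, then $\tilde y=y^1+2(\tilde y-s)+\omega_1$. Hence

$$\tilde y=2s-y^1-\omega_1\ge2s-\tfrac18s-E\ge\tfrac32s.$$

Now $\theta\ge0$ in all four blocks, and the total change of $y$ is

$$sa_j+(\omega_1-\omega_4)e_1+2(\omega_2-\omega_3)\bar a_j.$$

This proves (15).

Without any condition on $E$, the formulas for blocks 1 and 4 show that $|y^1|$ increases by at most $5s+|\omega_1|+|\omega_4|$ during each item. Every $\theta$ is a bounded linear form in $s$ and $y^1$. Every block control is at most $|\theta|+\sqrt P$, and the other states are sums of bounded multiples of controls. Therefore

$$|z|\le(2\nu r)^{O(1)}(s+\sqrt P)\qquad(z\in C).\tag{16}$$

Suppose that $t$ is not a subset sum. If $E\le s/4$, then (15) gives

$$\delta s\le E+|y_N-st|\le3\sqrt{\nu P}.$$

The bound $\delta s\le3\sqrt{\nu P}$ is immediate if $E>s/4$. Hence $P\ge2\varepsilon s^2$, and the total cost is at least $\frac13(P+\varepsilon s^2)$. Together with (16), this proves (b).

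Suppose that $t=\sum_{j\in S}a_j$, and take $s=1$. In block 1 of item $j$, choose $u=2(1-y^1)$ if $j\in S$, and $u=0$ otherwise. In both cases $u=\theta_+$. Choose all remaining controls so that (14) vanishes. Then all states are nonnegative, $P=0$, and the total cost is $-\varepsilon$. By (16), this proves (c). □

**Theorem 3.6.** *The following statements hold for rational accessory problems, even if the controls are scalar and the only inequalities are $u_k\ge0$.*

*(a) For each $n\ge2$, deciding whether $\gamma>0$ is coNP-complete.*

*(b) Assume SETH, and fix $n\ge2$ and $\alpha>0$. No algorithm finds the sign of a nonzero $\gamma$ in time $\kappa^{(n-1)/2-\alpha}L^{O(1)}$.*

*(c) Assume ETH, and let $n$ be unrestricted. Under the hypotheses of Theorem 3.3 with $\chi=20$, no algorithm finds the sign of $\gamma$ in time $L^{O(1)}2^{o(\log^2(2/|\gamma|))}$.*

*Proof.* (a) Apply Lemma 3.5 with $r=n-1$ to a Subset Sum instance placed in the first coordinate. This proves hardness. Membership in coNP follows from Lemma 2.2, because the decision version of quadratic programming is in NP [23].

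For (b) and (c) we split the numbers into digits, as Jansen and Rohwedder [16] do for integer programs. Take a Subset Sum instance with $\nu$ items, all at most $T$. Given $r$, let $B$ be the least integer with $B^r>T$, and replace each item by its vector of $r$ digits in base $B$.

A subset has sum $T$ exactly when the sum $t$ of its digit vectors satisfies

$$\sum_{i=1}^rt^iB^{i-1}=T,\qquad 0\le t^i<\nu B.$$

Given the earlier coordinates, $t^i$ is determined modulo $B$. There are thus at most $\nu^r$ possible targets $t$, and they can be listed coordinate by coordinate. Apply Lemma 3.5 to each of them.

(b) We may assume $\alpha<\frac12$. Take $r=n-1$. Then $B\le2T^{1/r}$, and every problem constructed has $\gamma\ne0$ and $\kappa\le(2\nu)^{O(1)}B^2$. An algorithm with the excluded running time would solve Subset Sum in time

$$T^{1-2\alpha/r}(2\nu\log2T)^{O(1)}.$$

This contradicts (F1).

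(c) Let $T\le10^\nu$, and take $r=\lceil\sqrt\nu\rceil$. There are $2^{o(\nu)}$ targets, and $\gamma_0\ge2^{-O(\sqrt\nu)}$. We convert each problem into one with a uniformly invertible KKT matrix.

Regard all coordinates of $z=(x_0,u_0,\dots,x_N)$ as independent nonnegative variables, and put

$$\Phi(z)=\langle Hz,z\rangle+\Lambda|J_0z|^2.$$

The matrix of $\Phi$ vanishes for $|i-j|>\beta$, where $\beta=O(\sqrt\nu)$. In case (c) of Lemma 3.5, we have $\mu(\Phi)\le-\gamma_0$.

In case (b), write $z=z'+e$, where $z'\in C$ has the same controls as $z$. Then $|e|\le(N+1)|J_0z|$, and

$$\langle Hz,z\rangle\ge\tfrac12\gamma_0|z'|^2-\big(2\|H\|^2/\gamma_0+\|H\|\big)|e|^2.$$

A suitable choice $\Lambda=2^{O(\sqrt\nu)}$ therefore gives $\mu(\Phi)\ge\gamma_0/4$.

Now use the coordinates of $z$ as successive scalar controls $v_i\ge0$ of a new system with states $\zeta_i\in\mathbb R^\beta$:

$$\zeta_0=0,\qquad \zeta_{i+1}=\tfrac12(v_i,\zeta_i^1,\dots,\zeta_i^{\beta-1}).$$

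Then $\zeta_i^j=2^{-j}v_{i-j}$, where terms with negative indices are zero. In particular $|\zeta|\le|v|$. The stage costs

$$v_i\Big(\Phi_{ii}v_i+2\sum_{j=1}^\beta2^j\Phi_{i,i-j}\zeta_i^j\Big)$$

add up to $\Phi(v)$. After dividing them by $2^{O(\sqrt\nu)}$, the new problem has $\|H\|\le1$. Its number $\gamma$ has the sign of $\mu(\Phi)$, and $|\gamma|\ge2^{-O(\sqrt\nu)}$.

Up to the order of its rows, the new constraint matrix is $I-S$ with $\|S\|\le\frac12$. Divide it by two. Then $J$ is square, $\|J\|\le1$ and $\|J^{-1}\|\le4$. Hence

$$\mathcal K^{-1}=\begin{pmatrix}0&J^{-1}\\J^{-T}&-J^{-T}HJ^{-1}\end{pmatrix}$$

has norm at most $20$. An algorithm with the excluded running time would solve all these problems in total time $2^{o(\nu)}$. This contradicts (F2). □

*Remark 3.7.* Theorem 3.6 concerns local optimality itself, since all instances in its proof have $\gamma\ne0$. It therefore applies to every no-gap criterion that covers these instances, whatever generalized derivatives or tangent sets it uses. Murty and Kabadi [18] also start from Subset Sum, but they place no bound on a state dimension. In the other direction, the proof of Theorem 3.2(a) decides strict copositivity in polynomial time for all matrices of cut rank one. This class contains the tridiagonal matrices treated in [4] and their inverses.

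## 4. Example and Application

### 4.1. An Example

Even with one state, the exact test can be much less conservative than the usual ones.

*Example 4.1.* Let $x_0=0$, $x_{k+1}=x_k+b_ku_k$ and $u_k\ge0$. Suppose that $b_k=1$ at $N_+\ge1$ stages and $b_k=-1$ at the other $N_-\ge1$ stages. For $\alpha,\beta\ge0$, consider

$$f(z)=\tfrac12\sum_{k=0}^{N-1}u_k^2-\tfrac12\alpha(x_N)_+^2-\tfrac12\beta(x_N)_-^2.$$

Assumptions (A1)–(A3) hold at the origin, and all $N$ constraints are degenerate. The least value of $\sum u_k^2$ that reaches $x_N=x$ is $x_+^2/N_++x_-^2/N_-$. The origin is therefore a strict local minimizer of order two exactly when

$$\alpha N_+<1\qquad\text{and}\qquad\beta N_-<1.$$

A Riccati test that ignores the degenerate constraints and uses the least generalized Hessian requires $\max\{\alpha,\beta\}N<1$. The sufficient condition of [21, Theorem 3.4] does not apply. It requires $\nabla f(\bar z)$ to be positive on the nonzero asymptotic tangent vectors orthogonal to a nonzero critical direction. Here such vectors exist, and $\nabla f(0)=0$.

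### 4.2. Application to systems with nonnegative inputs

Let $\mathcal G$ be the input-output operator of the system

$$x_{k+1}=Ax_k+bu_k,\qquad y_k=Cx_k+du_k,\qquad x_0=0.$$

Ebihara et al. [11] study the gain

$$\|\mathcal G\|_{2+}=\sup\{\|\mathcal Gu\|_{\ell^2}:\ u\ge0,\ \|u\|_{\ell^2}=1\},$$

which enters their stability criterion for recurrent neural networks. They give upper and lower bounds by semidefinite programming, and these need not coincide. Our results give an approximation scheme that is polynomial in the inverse accuracy.

**Corollary 4.2.** *Fix a rational system as above with $n$ states and a scalar input, and suppose that $A$ has spectral radius less than one. Then $\|\mathcal G\|_{2+}^2$ can be computed within $\varepsilon\le\frac12$ in time $O(\varepsilon^{-cn})$. Here $c$ is absolute, and the implied constant depends on the system.*

*Proof.* Let $P$ be the rational solution of $P=A^TPA+C^TC$. The operator $\mathcal G^*\mathcal G$ is a symmetric Toeplitz matrix with entries

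$$t_0=|d|^2+b^TPb,\qquad t_j=(d^TC+b^TPA)A^{j-1}b\quad(j\ge1).$$

Let $M_W$ be the leading block of order $W$ of $-\mathcal G^*\mathcal G$. For $i>k\ge j$ we have $A^{i-j-1}=A^{i-k-1}A^{k-j}$, so $M_W$ has cut rank at most $n$.

The numbers $t_j$ decay exponentially. Hence the norms $\|M_W\|$ are bounded, and $\Gamma=2\sum_jj|t_j|$ is finite. Apply Lemma 2.5 to arbitrarily large leading blocks. Since finitely supported nonnegative inputs are dense in the nonnegative cone of $\ell^2$, we obtain

$$0\le\|\mathcal G\|_{2+}^2+\mu(M_W)\le\Gamma/W.$$

Choose $W=O(1/\varepsilon)$ with $\Gamma/W\le\varepsilon/2$, and apply Theorem 3.1 to a fixed multiple of $M_W$. □
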